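# Trading Colors for Packed Weight in the Multiple Knapsack Problem With Divisible or Small Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multiple knapsack problem with color constraints (MKCP)*, each item has a color and a list of knapsacks that may hold it, and no knapsack may receive more than $K$ colors. We ask how many colors a polynomial-time algorithm needs in order to pack a fraction $1-\epsilon$ of the optimal weight without exceeding any capacity. Our algorithms are for divisible items. They also apply to indivisible items of unit weight, and, with a further factor $1-\beta$, to indivisible items that weigh at most $\beta$ times the capacity.

We show that an average of $K\ln(1/\epsilon)+O(\log(2+K\ln(1/\epsilon)))$ colors per knapsack suffices, and that every constant average below $K\ln(1/\epsilon)$ is NP-hard to attain. If every knapsack is limited to $K'\ge K$ colors and the capacities are within a factor $\rho$ of each other, we obtain the ratio $1-e^{-K'/K}-O((\rho/K')^{1/3})$, while every constant above $1-e^{-K'/K}$ is NP-hard. Both algorithms rest on a general theorem: a fractional cover can be rounded with the usual coverage guarantee while $r$ arbitrary linear constraints are maintained to any inverse-polynomial accuracy, at an additive cost nearly linear in $r$.

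**Key Words:** multiple knapsack problem; color constraints; linear programming relaxation; bicriteria approximation; hardness of approximation.

## 1 Introduction

Dawande and Kalagnanam [7] introduced MKCP as a model for matching steel orders to surplus slabs. Orders are items and slabs are knapsacks. Quality and dimensions determine which slabs can serve an order, and the color of an order is its route through the finishing mill. A slab carrying several colors has to be cut, and cutting capacity is scarce. They therefore allow two colors per slab and study the resulting polytope, with a brief discussion of higher limits.

The limit expresses a choice between cutting work and applied weight. We study the terms of that exchange, in two forms. One bounds the total number of colors over all knapsacks, which measures the work of the cutting machine. The other bounds the number in each knapsack.

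Without extra colors, the ratio $1-1/e$ can be approached by the separable assignment algorithm of Fleischer et al. [9], using the single knapsack scheme of Shachnai and Tamir [15]. Without capacities, the problem is one of maximum coverage. The greedy method with $\alpha$ times the budget then gives the ratio $1-e^{-\alpha}$, and the same analysis covers every monotone submodular objective [14].

Capacities shared among colors destroy submodularity (Example 1). One can instead sample colors until the knapsack loads concentrate, but the standard argument multiplies the number of colors by about $1/\epsilon^2$. We are not aware of an earlier bound that is logarithmic in $1/\epsilon$.

Let $m$ be the number of knapsacks. For divisible items, and for indivisible ones as specified in Lemma 2.1, we prove the following.

1. For arbitrary capacities and assignment restrictions, a total of $Km\ln(1/\epsilon)+O(m\log(2+K\ln(1/\epsilon)))$ colors yields a fraction $1-\epsilon$ of the linear programming bound (Theorem 5.1). The leading term, including its constant, is best possible unless P = NP (Theorem 5.3). Thus shared hard capacities affect only the lower-order term.

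2. With at most $K'$ colors in every knapsack and capacity ratio $\rho$, the ratio $1-e^{-K'/K}-O((\rho/K')^{1/3})$ is attainable (Theorem 6.1). This is asymptotically optimal as $K'/\rho$ grows.

3. For the limit on every knapsack, an error term cannot be avoided by adding inequalities valid for individual knapsacks. Even with all of them, a fraction $K/(4K')$ of the bound may be unattainable (Theorem 6.2).

A basic solution of a linear program with few constraints has few fractional variables. Here there is also a constraint for every item, so this rank argument is of little use. Our main tool, Theorem 4.2, is a second-order rank argument in which the item constraints are not counted. It uses the fact that the curvature of a coverage function is governed by a positive semidefinite matrix whose diagonal is the suitably scaled gradient.

Several ingredients come from earlier work. Walking in the null space of the tight constraints goes back to Beck and Fiala [3], and choosing the direction by counting eigenvalues is familiar from discrepancy theory [13]. Pipage rounding [1] exploits the curvature of coverage functions. Controlling the distance to a convex set through one normal vector at a time is the idea of Blackwell [4].

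Two lines of work are closest to our rounding theorem. Bansal [2] combines iterated and randomized rounding, with a constant-factor loss in the exponent of the tail bounds. Results on multi-objective submodular maximization [6, 17] handle several lower bounds on monotone objectives, whereas we must also maintain upper bounds on an assignment. Our hardness proof is a direct adaptation of [8, 12].

Section 2 gives the formulations. Section 3 introduces a polytope of expected assignments, and Section 4 proves the rounding theorem. Section 5 treats the total number of colors, Section 6 treats a limit on every knapsack, and Section 7 concludes.

## 2 Formulations

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Numbers of items and of knapsacks |
| $N_i$ | Knapsacks that may hold item $i$ |
| $O_i$, $c(i)$ | Weight and color of item $i$ |
| $W_j$ | Capacity of knapsack $j$ |
| $v_{ij}\ge0$ | Profit of item $i$ in knapsack $j$; in MKCP, $v_{ij}=O_i$ |
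| $E_i$ | The pairs $(j,c(i))$ with $j\in N_i$ |
| $E$ | The union of the sets $E_i$; its members are called *slots* |

Table 1: List of notations

Weights and capacities are positive integers, and $O_i\le W_j$ for $j\in N_i$. For $e=(j,c(i))$ we write $x_{ie}$ and $x_{ij}$ interchangeably. For $S\subseteq E$, let

$$X(S)=\Big\{x\ge0:\ \sum_{e\in E_i}x_{ie}\le1\ \text{ for all } i,\quad x_{ie}=0\ \text{ for } e\notin S\Big\}.$$

A *packing on $S$* is a point of $X(S)$ with $\sum_iO_ix_{ij}\le W_j$ for all $j$. Its *value* is $\sum v_{ij}x_{ij}$. A packing may divide items, but a slot counts in full however little it carries.

The linear relaxation of the first formulation in [7] is

$$
\begin{array}{lll}
\text{Max} & \sum_{i,j} v_{ij}x_{ij} & \\
\text{subject to} & \sum_i O_ix_{ij}\le W_j & \text{for all } j,\\
& \sum_{c}y_{(j,c)}\le K & \text{for all } j,\\
& x_{ie}\le y_e\le 1 & \text{for all } i \text{ and } e\in E_i,\\
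& x\in X(E). &
\end{array}
$$

Call its optimum $z_K$. For $B\ge1$, let $z(B)$ be the optimum when the $m$ color constraints are replaced by the single constraint $\sum_ey_e\le B$. Every packing with at most $K$ colors per knapsack has value at most $z_K\le z(Km)$. A single item can always be packed, so $z_K$ and $z(B)$ are at least $v_{\max}=\max v_{ij}$, which we assume is positive.

**Example 1:** Take two knapsacks of capacity one and two unit items. The red item may use either knapsack, and the blue item only the first. The slot (1, red) alone has value 1. Adding either (1, blue) or (2, red) gains nothing, while adding both gains 1. So the value is not a submodular function of the set of slots.

The next lemma transfers all our algorithms to indivisible items.

**Lemma 2.1** *From a packing on $S$ of value $V$, one can compute in polynomial time a 0-1 point of $X(S)$ with any one of the following guarantees.*

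- *Its value is at least $V$, and each capacity is exceeded by at most the largest weight of an item allowed in that knapsack.*
- *If all weights are one, it is a packing of value at least $V$.*
- *If $O_i\le\beta W_j$ whenever $j\in N_i$, it is a packing of value at least $(1-\beta)V$.*

**Proof:** The first statement is the rounding theorem of Shmoys and Tardos [16], which uses only pairs with $x_{ij}>0$. The second is the integrality of bipartite flows. For the third, multiply the packing by $1-\beta$ and apply the first. □

## 3 The Polytope of Expected Assignments

Sections 3 and 4 apply to any finite set $E$ with subsets $E_1,\dots,E_n$.

For $p\in[0,1]^E$, let $S_p$ contain each $e$ independently with probability $p_e$, and put $q_e=1-p_e$. A *rule* $\zeta$ specifies a point $\zeta(S)\in X(S)$ for every $S\subseteq E$. Define

$$\bar\zeta(p)=\mathbb E[\zeta(S_p)],\qquad P(p)=\{\bar\zeta(p):\zeta\text{ is a rule}\}.$$

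Then $P(p)$ is a polytope contained in $X(\operatorname{supp}p)$. Polytopes of this kind arise in the study of reduced-form auctions [5]. Each coordinate of $\bar\zeta$ is multilinear in $p$ and takes values in $[0,1]$. Its first and second partial derivatives are therefore at most 2 in absolute value.

For a vector $\pi=(\pi_{ie})$, the *greedy rule* $\zeta_\pi$ sends item $i$ to a slot of $E_i\cap S$ with the largest positive $\pi_{ie}$, if there is one. Ties are broken in a fixed order. A nonzero coordinate of $\bar\zeta_\pi(p)$ equals $p_e$ times the product of $q_{e'}$ over the slots $e'$ that the item prefers to $e$. Hence $\bar\zeta_\pi$ and its derivatives are easy to evaluate.

Let $h_\pi(p)=\max\{\pi x:x\in P(p)\}$ and $J_i(t)=\{e\in E_i:\pi_{ie}>t\}$. The greedy rule maximizes $\pi x$ on every $X(S)$, so

$$h_\pi(p)=\pi\bar\zeta_\pi(p)=\sum_i\int_0^\infty\Big(1-\prod_{e\in J_i(t)}q_e\Big)dt=\sum_J\mu_J\Big(1-\prod_{e\in J}q_e\Big).\tag{1}$$

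Here the coefficients $\mu_J\ge0$ depend only on $\pi$. At most $n|E|$ of them are nonzero, and their sum is at most $n\|\pi\|_\infty$.

**Lemma 3.1** *Let $x\in X(E)$ and $y\ge0$ satisfy $x_{ie}\le y_e$. Let $\alpha>0$ and $p_e=\min\{1,\alpha y_e\}$. Then $(1-e^{-\alpha})x\in P(p)$.*

**Proof:** For $J\subseteq E_i$, write $y(J)=\sum_{e\in J}y_e$. By concavity,

$$1-\prod_{e\in J}q_e\ \ge\ 1-e^{-\alpha y(J)}\ \ge\ (1-e^{-\alpha})\min\{1,y(J)\}\ \ge\ (1-e^{-\alpha})\sum_{e\in J}x_{ie}.$$

Substituting in (1) gives $h_\pi(p)\ge(1-e^{-\alpha})\pi x$ for every $\pi$. So no hyperplane separates $(1-e^{-\alpha})x$ from $P(p)$. □

Now fix a rational system $Ax\le b$ with $r\ge1$ rows, scaled so that the entries of $A$ lie in $[-1,1]$ and those of $b$ lie in $[-n,n]$. Define

$$f(x)=\|(Ax-b)^+\|_2^2,\qquad D(p)=\min_{x\in P(p)}f(x),\qquad \pi(x)=-A^{T}(Ax-b)^+.$$

For $\pi=\pi(x)$ and any $x'$, we have

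$$0\ \le\ f(x')-f(x)+2\pi(x'-x)\ \le\ \sum_{k\in T}\big(A(x'-x)\big)_k^2,\tag{2}$$

where $T$ is any set containing all rows violated by $x$ or $x'$. The left inequality is convexity. The right one follows by applying $((s+t)^+)^2\le(s^++t)^2$ to each row of $T$.

**Lemma 3.2** *Given $p$ and $\tau\in(0,1]$, one can find, in time polynomial in the input size and $1/\tau$, a convex combination $\zeta$ of greedy rules such that $x=\bar\zeta(p)$ and $\pi=\pi(x)$ satisfy*

$$h_\pi(p)-\pi x\le\tau\qquad\text{and}\qquad f(x)\le D(p)+2\tau.$$

**Proof:** We use the method of Frank and Wolfe [10]. On $X(E)$, both $f(x)$ and $\|A(x'-x)\|_2^2$ are at most $\Lambda=4rn^2$.

Start with the rule that assigns nothing. While $h_\pi(p)-\pi x>\tau$, replace $\zeta$ by $(1-\tau/\Lambda)\zeta+(\tau/\Lambda)\zeta_\pi$. By (2), each replacement lowers $f$ by at least $\tau^2/\Lambda$. So there are at most $\Lambda^2/\tau^2$ replacements. At termination, the second inequality follows from the left side of (2). □

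## 4 Solutions With Small Support

The following lemma supplies the direction in which we move.

**Lemma 4.1** *Let $H$ be a positive semidefinite matrix indexed by a finite set $F$, and let $U\subseteq\mathbb R^F$ be a subspace defined by $d$ linear equations. Let $a_e\ge0$ satisfy $\sum_{e\in F}a_e/(1+a_e)>d$. Then some nonzero $u\in U$ satisfies*

$$u^THu\le\sum_{e\in F}(1+a_e)H_{ee}u_e^2.\tag{3}$$

*For rational data, such a vector can be found in polynomial time.*

**Proof:** Since $|F|>d$, we have $U\ne\{0\}$. Let $\Gamma$ be the diagonal matrix with entries $(1+a_e)H_{ee}$. If the claim fails, then $H-\Gamma$ is positive definite on $U$. So is $H-\Gamma-\xi I$ for some $\xi>0$.

The matrix $G=(\Gamma+\xi I)^{-1/2}H(\Gamma+\xi I)^{-1/2}$ is then positive semidefinite and has at least $|F|-d$ eigenvalues greater than one. Thus its trace is at least $|F|-d$. But $G_{ee}\le1/(1+a_e)$, so its trace is less than $|F|-d$, a contradiction.

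To find $u$, write $H-\Gamma$ in a basis of $U$ and run symmetric Gaussian elimination until a nonpositive pivot appears. □

For $0<\delta\le1/2$, let $\phi_\delta(t)=t+\delta t(1-t)$. On $[0,1]$, its derivative lies in $[1/2,3/2]$. For $F\subseteq E$, define the *cost* and the *defect* by

$$\operatorname{cost}_\delta(p,F)=\sum_{e\in F}\phi_\delta(p_e),\qquad \operatorname{def}(p,F)=\sum_{e\in F,\ p_e>0}(1-p_e).$$

The defect is the amount added when all positive coordinates are rounded up to one. Hence

$$|F\cap\operatorname{supp}p|\le\operatorname{cost}_\delta(p,F)+\operatorname{def}(p,F).\tag{4}$$

**Theorem 4.2** *Let $E$ be partitioned into blocks. Let $p^0\in[0,1]^E$, $\delta\in(0,1/2]$ and $\eta\in(0,1]$ be rational. In deterministic time polynomial in the input size, $1/\delta$ and $1/\eta$, one can find $p^*\in[0,1]^E$ and $x^*\in P(p^*)$ such that:*

1. *$f(x^*)\le D(p^0)+\eta$.*
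2. *$\operatorname{cost}_\delta(p^*,F)\le\operatorname{cost}_\delta(p^0,F)$ for every block $F$.*
3. *$\operatorname{def}(p^*,F)\le2(t+\ell)/\delta$ for every union $F$ of $\ell\ge1$ blocks, where $t$ is the number of rows with $(Ax^*)_k>b_k-1/2$.*

**Proof:** In this proof, $O(\cdot)$ hides factors that are polynomial in $n$, $|E|$ and $r$ and depend on nothing else. We use two parameters, $\gamma\le1/(2|E|)$ and $\sigma\le\gamma/(4|E|)$. Both are reciprocals of integers and are fixed at the end. Call a slot *free* if $\gamma\le p_e\le1-\gamma$.

Starting with $p=p^0$, repeat the following steps.

*Step 1.* Apply Lemma 3.2 with $\tau=\sigma^3$ to obtain $\zeta$, $x$ and $\pi$. Let $T$ be the set of rows with $(Ax)_k>b_k-1/4$.

*Step 2.* Look for $\ell\ge1$ blocks whose set $F$ of free slots satisfies

$$\sum_{e\in F}q_e>\frac{3(|T|+\ell)}{2\delta}.\tag{5}$$

It suffices to test the collection of those blocks in which the sum over free slots exceeds $3/(2\delta)$. If there is no such collection, stop.

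*Step 3.* With $\mu_J$ as in (1), put

$$\nu_J=\mu_J\prod_{e\in J}q_e,\qquad H=\sum_J\nu_J\mathbf 1_{J\cap F}\mathbf 1_{J\cap F}^T,\qquad a_e=\delta q_e.$$

Let $U\subseteq\mathbb R^F$ be defined by the $|T|+\ell$ equations

$$\sum_{e\in F}q_eu_e\,\frac{\partial(A\bar\zeta)_k}{\partial p_e}(p)=0\qquad\text{for each }k\in T,\tag{6}$$

$$\sum_{e\in F\cap F'}\phi_\delta'(p_e)\,q_eu_e=0\qquad\text{for each chosen block }F'.\tag{7}$$

Since $a_e\le1/2$, inequality (5) gives $\sum_Fa_e/(1+a_e)>|T|+\ell$. Lemma 4.1 therefore provides a nonzero $u\in U$ satisfying (3). Scale it so that $\max|u_e|=1$, and choose its sign so that $\sum H_{ee}u_e\ge0$. Extend it by zero outside $F$.

*Step 4.* Put

$$s_e=\sigma u_e+\tfrac12\sigma^2a_eu_e^2,\qquad p'_e=p_e+q_es_e.$$

Only free coordinates change, each by at most $2\sigma$, so $p'\in[0,1]^E$. Round the coordinates in $F$ down to multiples of $\sigma^3$ to obtain the next $p$. This keeps all numbers of polynomial length.

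*The cost decreases.* We have $s_e^2\ge(1-\sigma/4)^2\sigma^2u_e^2\ge\frac78\sigma^2u_e^2$. Since $\phi'_\delta\le3/2$, it follows that

$$\phi_\delta(p'_e)-\phi_\delta(p_e)=\phi'_\delta(p_e)q_es_e-\delta q_e^2s_e^2\ \le\ \sigma\phi'_\delta(p_e)q_eu_e-\tfrac18\delta\sigma^2q_e^2u_e^2.$$

By (7), the linear terms cancel within each block. Rounding down cannot raise the cost. So no block cost increases, and the total cost falls by at least $\delta\gamma^2\sigma^2/8$. The total cost lies between 0 and $|E|$, so there are at most $8|E|/(\delta\gamma^2\sigma^2)$ moves.

*A move increases $D$ by $O(\sigma^3)$.* Since $1-p'_e=q_e(1-s_e)$, formula (1) gives

$$
\begin{aligned}
h_\pi(p')-h_\pi(p)&=\sum_J\nu_J\Big(1-\prod_{e\in J}(1-s_e)\Big)\\
&=\sigma\sum_{e\in F}H_{ee}u_e+\frac{\sigma^2}{2}\Big(\sum_{e\in F}(1+a_e)H_{ee}u_e^2-u^THu\Big)+O(\sigma^3).
\end{aligned}
$$

The first two terms are nonnegative by the choice of $u$. Hence

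$$h_\pi(p')\ge h_\pi(p)-O(\sigma^3).\tag{8}$$

Keep the rule $\zeta$ and let $x'=\bar\zeta(p')$. For every $S\subseteq E$,

$$\Pr(S_{p'}=S)\le(1+2\sigma/\gamma)^{|E|}\Pr(S_p=S)\le2\Pr(S_p=S).$$

The function $S\mapsto\pi\zeta_\pi(S)-\pi\zeta(S)$ is nonnegative, and its mean under $p$ is at most $\sigma^3$ by Step 1. Its mean under $p'$, which equals $h_\pi(p')-\pi x'$, is therefore at most $2\sigma^3$. Together with (8) and $h_\pi(p)\ge\pi x$, this gives

$$\pi(x'-x)\ge-O(\sigma^3).\tag{9}$$

Rows outside $T$ have slack at least $1/4$ and change by $O(\sigma)$. For small enough $\sigma$, they remain satisfied. By (6), rows in $T$ change by $O(\sigma^2)$. Thus (2), (9) and Lemma 3.2 yield

$$f(x')\le f(x)+O(\sigma^3)\le D(p)+O(\sigma^3).$$

The rounding in Step 4 changes $\bar\zeta(p')$, and hence $f$, by a further $O(\sigma^3)$. Over all moves, $D$ therefore increases by $O(\sigma/(\delta\gamma^2))$.

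*The output.* When the procedure stops, obtain $p^*$ from $p$ by setting all coordinates below $\gamma$ to zero. Let $x^*=\bar\zeta(p^*)$, where $\zeta$ is the last rule computed. This changes $x$ by $O(\gamma)$, so

$$f(x^*)\le D(p^0)+O(\gamma)+O(\sigma/(\delta\gamma^2)).$$

Choose first $\gamma$ and then $\sigma$ as sufficiently small inverse polynomials. This proves statement 1 and the bound on the running time. Statement 2 has held throughout.

For small enough $\gamma$, each row of the last set $T$ has slack less than $1/2$ at $x^*$, so $|T|\le t$. Every slot in the support of $p^*$ is either free or has $q_e<\gamma$. Since (5) fails, a union of $\ell\ge1$ blocks has defect at most

$$\frac{3(t+\ell)}{2\delta}+|E|\gamma\le\frac{2(t+\ell)}{\delta}.$$

This proves statement 3. □

A small $\delta$ makes the cost close to $\sum p_e$, and a large $\delta$ makes the defect small. We obtain both by increasing $\delta$ gradually.

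**Theorem 4.3** *Let $x^\circ\in X(E)$ and $y\ge0$ satisfy $x^\circ_{ie}\le y_e$ and $\sum_ey_e\le B$. Let $\alpha>0$, and suppose that $(1-e^{-\alpha})Ax^\circ\le b$. For rational data and $\eta\in(0,1]$, one can find, in deterministic time polynomial in the input size and $1/\eta$, a set $S\subseteq E$ and a point $x\in X(S)$ such that $Ax\le b+\eta\mathbf 1$ and*

$$|S|\le\alpha B+(r+1)\Big(5+2\log_2\Big(1+\frac{\alpha B}{r+1}\Big)\Big).$$

**Proof:** If $\alpha B\ge|E|$, take $S=E$ and find $x$ by linear programming. Otherwise, let $L\ge1$ be the least integer with $2^L(r+1)\ge\alpha B$. Then $L\le1+\log_2(1+\alpha B/(r+1))$.

Start from $p_e=\min\{1,\alpha y_e\}$, for which $D(p)=0$ by Lemma 3.1. Apply Theorem 4.2 successively with $\delta=2^{-L},2^{-L+1},\dots,1/2$, each time with the single block $E$ and tolerance $\eta^2/L$. The final point $x$ has $f(x)\le\eta^2$. Let $S$ be the support of the final $p$.

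The initial cost is at most $(1+2^{-L})\alpha B\le\alpha B+(r+1)$. After the application with parameter $\delta$, the defect is at most $2(r+1)/\delta$. Doubling $\delta$ then raises the cost by

$$\delta\sum_ep_e(1-p_e)\le\delta\operatorname{def}(p,E)\le2(r+1).$$

There are $L-1$ doublings, and the final defect is at most $4(r+1)$. By (4), $|S|\le\alpha B+(r+1)(2L+3)$. □

The bound on $|S|$ depends on neither the number of items nor the number of slots. There are finitely many choices of $S$, so letting $\eta$ tend to zero shows that a set of this size exists with $Ax\le b$ exactly.

## 5 The Total Number of Colors

### 5.1 The Upper Bound

**Theorem 5.1** *Let the weights, profits, capacities and assignment restrictions be arbitrary. Let $B\ge1$ and $0<\epsilon<1$. In deterministic time polynomial in the input size and $1/\epsilon$, one can find a packing of divisible items that has value at least $(1-\epsilon)z(B)$ and uses at most*

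$$B\ln\frac1\epsilon+O\Big(m\log\Big(2+\frac Bm\ln\frac1\epsilon\Big)\Big)$$

*slots, where the hidden constant is absolute. In particular, the value $(1-\epsilon)z_K$ is attained with an average of $K\ln(1/\epsilon)+O(\log(2+K\ln(1/\epsilon)))$ colors per knapsack.*

**Proof:** We may assume $B\le|E|$. Let $(x^\circ,y)$ attain $z=z(B)$, and put $\eta=\epsilon/(4B)$. Choose a rational $\alpha$ with $1/B\le\alpha-\ln(1/\epsilon)\le2/B$. Then

$$1-e^{-\alpha}\ge1-\epsilon\Big(1-\frac1{2B}\Big)=1-\epsilon+2\eta.$$

Hence $(1-e^{-\alpha})x^\circ$ satisfies the $r=m+1$ inequalities

$$\sum_i\frac{O_i}{W_j}x_{ij}\le1\quad(1\le j\le m),\qquad-\sum_{i,j}\frac{v_{ij}}{v_{\max}}x_{ij}\le-\frac{(1-\epsilon+2\eta)z}{v_{\max}}.\tag{10}$$

These are scaled as required in Section 3. Since $\alpha B\le B\ln(1/\epsilon)+2$, Theorem 4.3 gives a set $S$ of the stated size, together with a point $x\in X(S)$.

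The load of knapsack $j$ under $x$ is at most $(1+\eta)W_j$. Since $v_{\max}\le z$, the value of $x$ is at least $(1-\epsilon+\eta)z$. So $x/(1+\eta)$ is a packing of value at least $(1-\epsilon)z$. For the last statement, take $B=Km$. □

**Corollary 5.2** *Suppose that the relaxation with budget $B\ge1$ can assign every item in full. Then all items can be assigned without division, in polynomial time, using at most $B\ln(2n)+O(m\log(2+(B/m)\ln(2n)))$ slots. Each capacity is exceeded by at most the largest weight allowed in that knapsack. For unit weights, no capacity is exceeded.*

**Proof:** Use unit profits and $\epsilon=1/(2n)$ in Theorem 5.1, and then apply Lemma 2.1. The number of assigned items is an integer of size at least $n-1/2$. □

An additive term of order $m$ is necessary in Theorem 5.1. Give each of $m$ knapsacks capacity one and $m$ unit items of one color that may go nowhere else. Setting all variables to $1/m$ shows that $z(1)=m$. Yet a packing of weight $(1-\epsilon)m$ needs at least $(1-\epsilon)m$ slots.

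### 5.2 The Lower Bound

We use Feige's theorem [8] in the form stated by Kapralov, Post and Vondrák [12, Section 2]. Fix $c_0,\xi>0$. The input is a family of sets $Z_{g,a}$, arranged in groups $g=1,\dots,k$ of equal constant size $R$, with $a\in\mathbb Z_R$. It is NP-hard to distinguish between the following cases.

- (Yes) Some choice of one set $Z_{g,a(g)}$ from each group covers the universe.
- (No) Any $\ell\le c_0k$ sets cover at most a fraction $1-(1-1/k)^\ell+\xi$ of the universe.

The cyclic shifts in the next proof are also taken from [12].

**Theorem 5.3** *Fix an integer $K\ge1$, $\alpha>0$ and $0<\xi<1$. For MKCP with unit weights and all capacities equal to $n$, it is NP-hard to distinguish between the following cases.*

- *All $n$ items can be packed without division, with at most $K$ colors per knapsack.*
- *Every packing that uses at most $\alpha Km$ slots has weight at most $(1-e^{-\alpha}+2\xi)n$.*

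**Proof:** Take $c_0=\ln(1/\xi)$. We may assume that $k$ exceeds any fixed constant, since otherwise enumeration decides the case. In the No case, any $\ell$ sets then cover at most a fraction $1-e^{-\ell/k}+2\xi$. For $\ell\le c_0k$ this holds because $k$ is large, and for $\ell>c_0k$ the bound exceeds one.

Create a knapsack $(g,a)$ for each set, so that $m=kR$. The colors are the pairs $(s,\kappa)\in\mathbb Z_R\times\{1,\dots,K\}$. Create one item for each element and each color. An item of color $(s,\kappa)$ may use knapsack $(g,a)$ exactly when its element lies in $Z_{g,a+s}$.

In the Yes case, give knapsack $(g,a)$ the $K$ colors $(a(g)-a,\kappa)$. Every color then receives all the sets $Z_{g,a(g)}$, so every item can be packed.

In the No case, a color with $\ell$ slots has at most a fraction $1-e^{-\ell/k}+2\xi$ of its items packed. The average of $\ell$ over the $RK$ colors is at most $\alpha k$. The bound follows by concavity. □

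If $\alpha<\ln(1/\epsilon)$, then $1-e^{-\alpha}+2\xi<1-\epsilon$ for small $\xi$. So, unless P = NP, no constant average below $K\ln(1/\epsilon)$ guarantees the ratio $1-\epsilon$ in polynomial time, even relative to the integer optimum.

## 6 Extension to a Limit on Every Knapsack

In this section profits equal weights, and $\rho=W_{\max}/W_{\min}$ is the ratio of the largest capacity to the smallest.

**Theorem 6.1** *Let $K'\ge K\ge1$ be integers, and let $0<\delta\le1/4$ be rational. In deterministic polynomial time, one can find a packing of divisible items that has at most $K'$ colors in every knapsack and weight at least*

$$\Big(1-e^{-(1-2\delta)K'/K}-\frac{12\rho}{\delta^2K'}\Big)z_K.$$

*In particular, the weight $\big(1-e^{-K'/K}-O((\rho/K')^{1/3})\big)z_K$ is attainable.*

**Proof:** Put $\alpha=(1-2\delta)K'/K$, $\theta=\rho/(\delta^2K')$ and $\eta=1/K'$. Then $\eta\le\theta/16$. We may assume $\theta<1/12$, since otherwise the claim is empty. We may also assume $K'\le|E|$, since otherwise an optimal solution of the relaxation suffices. Thus $1/\delta$ and $1/\eta$ are polynomially bounded.

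Let $(x^\circ,y)$ attain $z_K$, and put $p^0_e=\min\{1,\alpha y_e\}$. Use the system (10), with the target value replaced by a nonnegative rational between $(1-e^{-\alpha}-\eta)z_K$ and $(1-e^{-\alpha})z_K$. By Lemma 3.1, $D(p^0)=0$.

Apply Theorem 4.2 with tolerance $\eta^2$, taking the slots of each knapsack as a block. The resulting $x^*$ has loads at most $(1+\eta)W_j$ and weight $V\ge(1-e^{-\alpha}-2\eta)z_K$. Each block has cost at most $(1+\delta)\alpha K\le(1-\delta)K'$.

Call a knapsack *bad* if its block has defect greater than $\delta K'$. By (4), every other knapsack uses at most $K'$ colors.

Let $\ell$ be the number of bad knapsacks, and let $m'$ be the number of knapsacks that are more than half full. Then $m'\le2V/W_{\min}$, and the number $t$ in Theorem 4.2 is at most $m'+1$. If $\ell\ge1$, statement 3 of that theorem gives

$$\ell\delta^2K'\le2(m'+1+\ell)\le2m'+4\ell.$$

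Since $\delta^2K'>12$, it follows that $\ell\le3m'/(\delta^2K')$.

Divide $x^*$ by $1+\eta$ and empty the bad knapsacks. Emptying them loses at most $\ell W_{\max}\le6\theta V$. The remaining packing has weight at least

$$(1-\eta-6\theta)V\ge(1-e^{-\alpha}-3\eta-6\theta)z_K\ge(1-e^{-\alpha}-12\theta)z_K.$$

For the last statement, note that $e^{-(1-2\delta)a}-e^{-a}\le2\delta ae^{-a/2}\le2\delta$ for all $a\ge0$. Take $\delta$ within a factor two of $\min\{1/4,(\rho/K')^{1/3}\}$. □

By Theorem 5.3 with $\alpha=K'/K$, no constant ratio above $1-e^{-K'/K}$ is attainable unless P = NP, even for $\rho=1$.

The next result shows that an error term is unavoidable in any comparison with $z_K$. It remains so after adding all inequalities valid for individual knapsacks with their color constraints. The instance is in the spirit of the data placement examples of Golubchik et al. [11].

**Theorem 6.2** *For integers $1\le k\le K\le K'$, there is an instance with unit weights and $\rho\le2k$ that has the following properties.*

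1. *The relaxation with limit $K$ has a solution of weight $n$ whose restriction to each knapsack is a convex combination of feasible 0-1 solutions for that knapsack.*
2. *Every packing with at most $K'$ colors per knapsack has weight at most $(1-k/(4K'))n$.*

**Proof:** Let $Q=2K'$, and take $Q$ colors with $Q$ items each. One common knapsack of capacity $kQ$ accepts all items. Each color also has a private knapsack of capacity $Q-k\ge Q/2$ that accepts only its items. Thus $\rho\le2k$.

For the common knapsack, choose $k$ colors uniformly at random and take all their items. For a private knapsack, take $Q-k$ of its items uniformly at random. In the means of these distributions, every item is assigned $k/Q+(Q-k)/Q=1$ times. This proves statement 1.

With limit $K'$, at least $K'$ colors are absent from the common knapsack. Each of them leaves weight at least $k$ unpacked. The lost fraction is therefore at least $kK'/Q^2=k/(4K')$. □

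Taking $k=K$ separates the two forms of the color budget. Coming within $1-\epsilon$ of the linear programming bound can require $K/(4\epsilon)$ colors in some knapsack. By Theorem 5.1, about $K\ln(1/\epsilon)$ colors per knapsack always suffice on average.

## 7 Summary and Conclusions

For divisible, unit or small items, we determined to first order how many colors in total a polynomial-time algorithm needs to approach the optimum of MKCP, assuming P ≠ NP. The answer is the same as if there were no capacities. The same trade-off holds asymptotically for a limit on every knapsack when that limit is large compared with the ratio of the capacities. The underlying rounding theorem permits arbitrary linear constraints, so it also covers several resources per knapsack and weights that depend on the knapsack.

Two questions remain open.

1. Can the additive term in Theorem 4.3 be reduced to $O(r)$?
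2. For $K=2$ and divisible items, can $O(\log(1/\epsilon))$ colors in every knapsack give a fraction $1-\epsilon$ of the integer optimum in polynomial time? By Theorem 6.2, a proof would need a bound stronger than the one given by all single knapsack inequalities together.
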